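# Exact moderate deviations in subsampling distribution estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertail, Gamst and Politis (2001) bounded the error of the subsampling distribution of the mean of a stationary $m$-dependent sequence at a growing level $x_n$. We find the leading random term of this error and its limit law. Its standard deviation is smaller than their bound by a factor of order $x_n$. With block size $b$, the expansion holds for $x_n=o(\sqrt b)$ under an exponential moment. Under a moment of order $r>2$ it holds for $x_n^2=O(\log b)$, with an additional heavy-tail remainder. We also obtain necessary and sufficient conditions on $b$ and $x_n$ for the relative error to vanish uniformly on $[0,x_n]$. One set of conditions covers each sequence with an exponential moment and a nonzero long-run cumulant of order at least three. The other covers the whole class of sequences with a finite $r$th moment.

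*Mathematics Subject Classification.* Primary 60F10; Secondary 60F05, 62G09.
*Key words and phrases.* Moderate deviations, overlapping blocks, relative error, resampling.

## 1. Introduction

Consider a sample $\underline X_n=(X_1,\dots,X_n)$ from a strictly stationary real sequence $\{X_t,t\in\mathbb Z\}$ with mean $\theta$ and finite variance. The sequence is $m$-dependent, so that $\{X_t,t\le0\}$ is independent of $\{X_t,t>m\}$. We fix $m\ge1$, which includes independent data, and choose the scale so that $\sum_{|k|\le m}\mathrm{Cov}(X_0,X_k)=1$. The distribution to be estimated is $K_n(y,P)=P\{\sqrt n(\bar X_n-\theta)\le y\}$, which tends to the standard normal distribution $\Phi(y)$.

Take a block size $b=b_n\to\infty$ with $N=n/b\to\infty$. Put $q=n-b+1$, and let $\bar X_{b,i}$ be the mean of $X_i,\dots,X_{i+b-1}$. Politis and Romano [15] introduced the estimator

$$K_b(y,\underline X_n)=q^{-1}\sum_{i=1}^q1\{\sqrt b(\bar X_{b,i}-\bar X_n)\le y\}$$

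and proved that

$$\sup_y|K_b(y,\underline X_n)-K_n(y,P)|=o_P(1).\tag{1.1}$$

Since our concern is with tails, we write

$$\hat p(y)=1-K_b(y,\underline X_n),\qquad p_k(y)=1-K_k(y,P),\qquad \bar\Phi=1-\Phi,\qquad\varphi=\Phi'.$$

The level $x=x_n$ tends to infinity unless the contrary is stated.

The main result of Bertail, Gamst and Politis [4, Theorem 2.3] is stated for $E|X_0|^3<\infty$ and $x=O(b^{1/6})$. With $\gamma$ the skewness of $X_0$ and any $\delta\in(0,1)$, it reads

$$\hat p(x)-p_n(x)=O\Big(\frac{\varphi(x)}x\big(e^{\gamma x^3/(6\sqrt b)}-1\big)\Big)+O_P\Big(\sqrt{\frac{\varphi(x)}{Nx}}\Big)+O_P\Big(\frac{x+\sqrt{\log N}}{\sqrt N}\varphi(x)^{1-\delta}\Big).\tag{1.2}$$

The middle term is the error one would get from $N$ disjoint blocks. It is small relative to $\bar\Phi(x)$ only if $N\bar\Phi(x)\to\infty$. We know of no later sharpening of (1.2).

We show that the overlapping blocks are worth about $Nx^2/4$ independent ones. The governing quantity is therefore

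$$\lambda_n^0=Nx^2\bar\Phi(x).$$

If $E|X_0|^r<\infty$ for some $r>2$, $x^2=O(\log b)$ and $\lambda_n^0\to\infty$, then Theorem 3.2 gives

$$\hat p(x)-p_n(x)=\frac2x\sqrt{\frac{\bar\Phi(x)}N}\,\xi_n+O_P\Big(\frac{x^3\bar\Phi(x)}{\sqrt b}\Big)+o_P(b^{1-r/2}x^{-r}),\qquad\xi_n\Rightarrow\mathcal N(0,1).\tag{1.3}$$

That theorem also treats bounded $\lambda_n^0$ and larger $x$. A heavy-tail term is necessary, and Remark 3 shows that (1.2) can fail under third moments alone. Under an exponential moment there is no such term, and Theorem 3.1 gives an expansion of $\hat p(x)/p_b(x)$ for all $x=o(\sqrt b)$.

Theorem 3.3 determines when $\hat p/p_n\to1$ in probability, uniformly on $[0,x]$.

* For a sequence with an exponential moment and a nonzero long-run third cumulant, this happens if and only if $\lambda_n^0\to\infty$ and $x=o(b^{1/6})$.
* It happens for all sequences with a finite $r$th moment if and only if $\lambda^0_n\to\infty$ and $b^{1-r/2}x^{-r}=O(\bar\Phi(x)+b/n)$.

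Several ingredients have a history. Expansions of the deterministic tail $p_k$ are due to Heinrich [8]; see [10] and [12] for recent versions under other dependence conditions. Jing [9] studied tails of the block bootstrap. The clustering behind the factor $x^2$ is familiar from Berman's theory of Gaussian sojourns [2], [3], which contains the corresponding variance order, normal limits and compound Poisson limits; see also [14]. We do not claim the cluster distribution below as new. Clusters of large deviations of moving sums are studied in [5], and Poisson approximations for their maxima in [7]. These works do not treat the error of the subsampling estimator. The unbounded gain from overlap contrasts with the constant gain in block bootstrap variance estimation [11] and with the absence of a gain for the cluster functionals of [6].

Section 2 studies the estimator centered at the true mean, and Section 3 compares $\hat p$ with $p_n$.

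## 2. Moderate deviations of the unbiased subsampling distribution

To allow for truncation, we work with a stationary, centered, $m$-dependent sequence $\{U_t\}$ of long-run variance one, which may change with $n$. In Lemmas 2.1 and 2.2, constants depend only on $m$ unless indicated. We write $z\cdot U=\sum_tz_tU_t$.

The first lemma is in the spirit of Heinrich's factorization [8]. The induction in its proof is the Dobrushin–Shearer argument; see [16].

**Lemma 2.1.** *Let $a>0$ and $M=E|U_0|^3e^{3ma|U_0|}<\infty$. On the set of $z\in\mathbb C^k$ with $\max_t|\mathrm{Re}\,z_t|<a$ and $\|z\|_\infty<c/M$, the function $Ee^{z\cdot U}$ has no zeros. Its logarithm $\Lambda$, with $\Lambda(0)=0$, satisfies*

$$|\Lambda''(z)[v,v']-E(v\cdot U)(v'\cdot U)|\le CM\|z\|_\infty\|v\|_1\|v'\|_\infty\qquad(v,v'\in\mathbb R^k).$$

*Proof.* The normalization gives $EU_0^2\ge1/(2m+1)$, so $M$ is bounded below. Padding $z$ with zeros, split the indices into consecutive groups $G_1,\dots,G_J$ of size $m$. Put

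$$f_i=\exp\Big(\sum_{t\in G_i}z_tU_t\Big)-1,\qquad Q_i=\Big(\sum_{t\in G_i}|U_t|\Big)\exp\Big(a\sum_{t\in G_i}|U_t|\Big).$$

These sequences are 1-dependent, and $\|Q_i\|_3\le\nu:=(m^4M)^{1/3}$. Let $\zeta=\|z\|_\infty$ and $\sigma=\zeta\nu$. By the choice of $c$, we may take $\sigma$ as small as we wish.

Let $\partial_s=\partial/\partial z_s$, and let $\partial$ be the derivative in a direction $v'$ with $\|v'\|_\infty\le1$. We have $|f_i|\le\zeta Q_i$. The first and second derivatives of $f_i$ are bounded by $Q_i$ and $Q_i^2$. They differ from their values at $z=0$ by at most $\zeta Q_i^2$ and $\zeta Q_i^3$.

For an interval $I\subset S_0=\{1,\dots,J\}$, put $w_I=E\prod_{i\in I}f_i$. Separating odd from even indices and using Hölder's inequality with exponents $3/2$ and $3$ gives

$$E\prod_{i\in I}Q_i\le\nu^{|I|},\qquad E\Big(Q_{i'}\prod_{i\in I}Q_i\Big)\le\nu^{|I|+1}\quad(i'\in I).$$

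Together with $EU_t=0$, this yields

$$\begin{gathered}|w_I|\le\sigma^{|I|\vee2},\qquad|\partial_sw_I|,\ |\partial w_I|\le|I|\nu\sigma^{(|I|-1)\vee1},\\ |\partial\partial_sw_I(z)-\partial\partial_sw_I(0)|\le3|I|\nu^2\sigma^{(|I|-2)\vee1}.\end{gathered}\tag{2.1}$$

If $s\in G_i$, these $s$-derivatives vanish unless $i\in I$. Moreover $\partial\partial_sw_I(0)$ is $O(\nu^2)$, vanishes for $|I|\ge3$, and has sum $EU_s(v'\cdot U)$ over $I\ni i$.

Now regard $w=(w_I)$ as a free complex variable with norm $\|w\|=\max_I8^{|I|}|w_I|$. For $S\subset S_0$, define

$$F_S(w)=\sum_{S'\subset S}\prod_Iw_I,$$

where the product is over the maximal intervals of $S'$. Expanding $\prod(1+f_i)$ shows that $Ee^{z\cdot U}=F_{S_0}(w(z))$. If $I^+$ denotes $I$ together with its two neighbors, then for $i\in S$

$$F_S=F_{S\setminus\{i\}}+\sum_{I:\,i\in I\subset S}w_IF_{S\setminus I^+}.$$

For $\|w\|\le1/2$, induction on $|S|$ gives $F_S\ne0$ and $|F_S/F_{S\setminus\{i\}}-1|\le1/2$. Indeed, the induction hypothesis gives $|F_{S\setminus I^+}/F_{S\setminus\{i\}}|\le2^{|I|+1}$, and $\sum_{l\ge1}l\,8^{-l}2^{l+1}<1$.

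Thus $\Gamma_I=F_{S_0\setminus I^+}/F_{S_0}$ is analytic and bounded by $2^{|I|+2}$ on this ball, with $\Gamma_I(0)=1$. By Cauchy's estimate, its derivative has norm at most $2^{|I|+4}$ when $\|w\|\le1/4$. By (2.1), $\|w(z)\|\le C\sigma^2$ and $\|\partial w(z)\|\le C\nu\sigma$. Hence

$$|\Gamma_I-1|\le C2^{|I|}\sigma^2,\qquad|\partial\Gamma_I|\le C2^{|I|}\nu\sigma.$$

Finally, $\partial_s\Lambda=\sum_{I\ni i}(\partial_sw_I)\Gamma_I$. Differentiating once more and using (2.1) gives

$$|\partial\partial_s\Lambda-EU_s(v'\cdot U)|\le C\nu^2\sigma=Cm^4M\zeta.$$

Multiply by $|v_s|$ and sum over $s$. □

For a level $x\ge1$, define

$$h=x/\sqrt b,\qquad\ell=h^{-2},\qquad\epsilon=hE|U_0|^3e^{9mh|U_0|}.$$

Note that $\epsilon$ increases with the level. Let $W_k=U_{k+1}+\dots+U_{k+b}$, $A_k=\{W_k>x\sqrt b\}$ and $p=p(x)=P(A_0)$. Put

$$L(z)=\log Ee^{zW_0},\qquad H=\inf_{0<z<2h}e^{L(z)-zx\sqrt b}.$$

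The next lemma shows that exceedances cluster on the time scale $\ell=b/x^2$.

**Lemma 2.2.** *There is $\epsilon_0>0$ such that the following hold when $\epsilon\le\epsilon_0$.*

(a) $p=He^{x^2/2}\bar\Phi(x)(1+O(\epsilon))=\bar\Phi(x)e^{O(x^2\epsilon)}$.

(b) $P\{|W_0/\sqrt b-x|\le\delta/x\}\le C_K\,p\,(\delta+\epsilon)$ *for* $0\le\delta\le K$.

(c) $P(A_0\cap A_k)\le Cp\,e^{-(k\wedge b)/(8\ell)}$ *for* $k\ge0$.

(d) *If $x\to\infty$, $\epsilon\to0$ and $k_i/\ell\to t_i>0$ for $2\le i\le d$, then, with $B$ a standard Brownian motion,*

$$\frac{P(A_0\cap A_{k_2}\cap\dots\cap A_{k_d})}p\to\int_0^\infty e^{-y}P\{y+\sqrt2B(t_i)-t_i>0,\ 2\le i\le d\}\,dy.$$

*Proof.* Apply Lemma 2.1 with $a=3h$. Then $\epsilon=hM$, $h\le C\epsilon$ and $h^2EU_0^2\le C\epsilon^2$. If $v,v'$ are step functions of the index with boundedly many jumps, then $E(v\cdot U)(v'\cdot U)$ differs from $v\cdot v'$ only through indices within distance $m$ of a jump. So

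$$\Lambda''(z)[v,v']=v\cdot v'+O\big(M\|z\|_\infty\|v\|_1\|v'\|_\infty+\epsilon^2h^{-2}\|v\|_\infty\|v'\|_\infty\big).\tag{2.2}$$

Let $\chi_k$ be the indicator vector of $\{k+1,\dots,k+b\}$. Since $h^{-2}\le b$, taking $v=v'=\chi_0$ gives $L''(z)=b(1+O(\epsilon+M|z|))$. Hence $L'(g)=x\sqrt b$ has a solution $g=h(1+O(\epsilon))$. The infimum defining $H$ is attained at $g$, and $\log H=-x^2(1+O(\epsilon))/2$.

Put $Y_k=g(W_k-x\sqrt b)$ and $dP^*=e^{gW_0-L(g)}dP$, so that $dP=He^{-Y_0}dP^*$. For $|t|\le T=c_1/\epsilon$ with $c_1$ small, Taylor's formula gives

$$E^*e^{\mathrm itY_0}=\exp\{-\tfrac12x^2t^2(1+O(\epsilon(1+|t|)))\},$$

where the $O$-term has modulus at most $1/2$. Consequently

$$\int_{-T}^T|E^*e^{\mathrm itY_0}-e^{-x^2t^2/2}|\,dt\le C\epsilon/x.$$

We use Selberg's functions [17]. For a bounded interval $J$ and $T>0$, there are continuous integrable functions $\psi^-\le1_J\le\psi^+$ with $\int(\psi^+-\psi^-)=4\pi/T$ whose Fourier transforms vanish outside $[-T,T]$. With $Z$ standard normal, Fourier inversion gives

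$$|P^*\{Y_0\in J\}-P\{xZ\in J\}|\le C\epsilon(1+|J|)/x.\tag{2.3}$$

Now $p=H\int_0^\infty e^{-s}P^*\{0<Y_0\le s\}\,ds$, while $E[e^{-xZ};Z>0]=e^{x^2/2}\bar\Phi(x)\asymp1/x$. This proves (a) and shows that $p\asymp H/x$. Part (b) follows from (2.3) with $J=[-2\delta,2\delta]$.

For (c), let $v=(\chi_0+\chi_k)/2$ and $\bar Y=(Y_0+Y_k)/2$, and let $P^\circ$ be the measure tilted by $e^{gv\cdot U}$. Since $v\cdot v\ge b/2$, (2.2) gives $|E^\circ e^{\mathrm it\bar Y}|\le e^{-cx^2t^2}$ for $|t|\le1$. Using $\psi^+$ with $T=1$, we get $P^\circ\{\bar Y\in J\}\le C/x$ for every unit interval $J$. Therefore

$$P(A_0\cap A_k)\le P\{\bar Y>0\}\le Cx^{-1}e^{\Lambda(gv)-gx\sqrt b}\le Cp\,e^{\Lambda(gv)-L(g)}.$$

The function $f(s)=\Lambda(g(1-s)\chi_0+gs\chi_k)$ has $f(0)=f(1)=L(g)$ by stationarity. By (2.2), $f''\ge(k\wedge b)/\ell-1$ on $[0,1]$. Thus $f(1/2)\le L(g)-(k\wedge b)/(8\ell)+1/8$, which proves (c).

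For (d), let $D=(Y_{k_i}-Y_0)_{2\le i\le d}$. Fix $\omega=(\omega_2,\dots,\omega_d)$ and put $v=g\sum_i\omega_i(\chi_{k_i}-\chi_0)$. Then $\|v\|_\infty=O(h)$ and $\|v\|_1=O(1/h)$. Also $k_i<b$ eventually, because $b/\ell=x^2\to\infty$. By (2.2),

$$\Lambda'(g\chi_0)[v]=\int_0^1\Lambda''(sg\chi_0)[v,g\chi_0]\,ds\to-\sum_i\omega_it_i.$$

Uniformly over admissible $z$ with $\|z\|_\infty=O(h)$, (2.2) also gives

$$\Lambda''(z)[v,v]\to2\sum_{i,i'}\omega_i\omega_{i'}(t_i\wedge t_{i'}),\qquad\Lambda''(z)[v,g\chi_0]=O(1).$$

Let $\Psi$ be the characteristic function of $(\sqrt2B(t_i)-t_i)_{2\le i\le d}$. Taylor's formula for $\Lambda$ at $g\chi_0$ now shows that, uniformly for $t$ in a fixed bounded set,

$$E^*e^{\mathrm itY_0+\mathrm i\omega\cdot D}=\Psi(\omega)\exp\{o(1)+O(|t|)-\tfrac12x^2t^2(1+o(1))\}.$$

Fourier inversion and dominated convergence, after replacing $t$ by $t/x$, give

$$\sqrt{2\pi}\,x\,E^*[\psi^\pm(Y_0)e^{\mathrm i\omega\cdot D}]\to\Psi(\omega)\int\psi^\pm.$$

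The case $\omega=0$ controls $E^*(\psi^+-\psi^-)(Y_0)$. Letting $T\to\infty$, we may therefore replace $\psi^\pm$ by $1_J$. It follows that $\sqrt{2\pi}\,xP^*\{(Y_0,D)\in\cdot\}$, restricted to $0<Y_0\le K$, converges weakly to the product of Lebesgue measure and the law with characteristic function $\Psi$.

Integrate $e^{-Y_0}1\{Y_0+D_i>0\text{ for all }i\}$ against these measures. By (2.3), the part with $Y_0>K$ contributes $O(e^{-K})$. Since $p\sim H/(\sqrt{2\pi}\,x)$, (d) follows. □

The unbiased tail estimator is

$$\tilde p(y)=q^{-1}\sum_{k=0}^{q-1}1\{W_k>y\sqrt b\}.$$

Windows whose starting points differ by at least $b+m$ are independent. Summing (c) therefore gives, at any level $y\ge1$ where $\epsilon\le\epsilon_0$,

$$\mathrm{Var}\,\tilde p(y)\le\frac{C\,p(y)}{Ny^2}.\tag{2.4}$$

To describe the limit law, let $\tau$ be the product of a standard exponential variable and an independent variable with density $(2\pi)^{-1}\sqrt{(4-y)/y}$ on $(0,4)$. The moments of that density are the Catalan numbers $c_d=\binom{2d}d/(d+1)$, so $E\tau^d=d!\,c_d$. Let $\Pi_\lambda$ be the sum of a Poisson$(\lambda)$ number of independent copies of $\tau$.

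We say that nonnegative variables $R_n$ *obey the cluster law with parameter $\lambda_n$* if $ER_n=1$, $\mathrm{Var}\,R_n\sim4/\lambda_n$, and along any subsequence

$$\begin{aligned}\sqrt{\lambda_n}(R_n-1)&\Rightarrow\mathcal N(0,4)&&\text{if }\lambda_n\to\infty,\\R_n&\Rightarrow\Pi_\lambda/\lambda&&\text{if }\lambda_n\to\lambda\in(0,\infty),\\R_n&\Rightarrow0&&\text{if }\lambda_n\to0.\end{aligned}$$

**Theorem 2.3.** *If $x\to\infty$ and $\epsilon\to0$, then $R_n=\tilde p(x)/p$ obeys the cluster law with parameter $\lambda_n=Nx^2p$.*

*Proof.* Put $V=\ell^{-1}\sum_{k=0}^{q-1}1_{A_k}$. Then $EV\sim\lambda_n$ and $R_n=V/EV$. We show that the cumulants of $V$ satisfy

$$\mathrm{cum}_d(V)/\lambda_n\to d!\,c_d\qquad(d\ge1).\tag{2.5}$$

Let $d\ge2$. The joint cumulant of $1_{A_{k_1}},\dots,1_{A_{k_d}}$ vanishes if the sorted indices have a gap of at least $b+m$. For each of the remaining $O(qb^{d-1})$ tuples, it equals $P(\bigcap_iA_{k_i})+O(p^2)$. The $O(p^2)$ terms contribute $O(\lambda_nx^{2d-2}p)=o(\lambda_n)$ to $\mathrm{cum}_d(V)$, because $p=O(e^{-x^2/3})$.

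A remaining tuple has diameter $k=O(b)$, so Lemma 2.2(c) bounds its probability by $Cpe^{-ck/\ell}$, with $c$ depending on $d$. It has $q-k\sim q$ translates. Since $\ell\to\infty$, tuples with ties are negligible. Lemma 2.2(d) and dominated convergence show that the ratio in (2.5) tends to $d!\,I_d$, where

$$I_d=\int_{0<t_2<\dots<t_d}\int_0^\infty e^{-y}P\{y+\sqrt2B(t_i)-t_i>0,\ 2\le i\le d\}\,dy\,dt.$$

The Green function of $\sqrt2B(t)-t$ is

$$\int_0^\infty(4\pi t)^{-1/2}e^{-(y'-y+t)^2/(4t)}\,dt=e^{-(y'-y)/2-|y'-y|/2}.$$

By the Markov property, with $y_0=y_{d+1}=0$,

$$I_d=\int_{(0,\infty)^d}\exp\Big(-\frac12\sum_{i=1}^{d+1}|y_i-y_{i-1}|\Big)dy_1\cdots dy_d.$$

The integrand, as a function of $(y_0,\dots,y_d)$ on a cycle, is invariant under translations and cyclic shifts. The domain of integration says that $y_0$ is the minimum. Hence $(d+1)I_d$ is the same integral over $\mathbb R^d$, which is a convolution evaluated at zero. Thus

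$$(d+1)I_d=\frac1{2\pi}\int_{\mathbb R}\Big(\frac4{1+4t^2}\Big)^{d+1}dt=\binom{2d}d,$$

and (2.5) is proved.

The variance formula is the case $d=2$. The first two limits follow by the method of moments, since $\Pi_\lambda$ has cumulants $\lambda\,d!\,c_d$ and a finite moment generating function near zero.

If $\lambda_n\to0$, then (2.5) gives $EV^d/\lambda_n\to E\tau^d$. So the size-biased law of $V$ converges to that of $\tau$. For $\delta,\eta>0$,

$$\limsup P\{V>\delta\lambda_n\}\le\limsup\Big(\frac{EV}\eta+\frac{E[V;V\le\eta]}{\delta\lambda_n}\Big)\le\frac{E[\tau;\tau\le\eta]}\delta\le\frac\eta\delta.$$

Let $\eta\to0$. □

**Remark 1.** For independent data, the average over disjoint blocks has variance asymptotic to $p/N$. Overlap reduces this to $4p/(Nx^2)$.

Centering at the sample mean shifts the level by a random amount. The next lemma covers such shifts, with no independence assumption.

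**Lemma 2.4.** *In the setting of Theorem 2.3, let $x\Delta_n=O_P(d_n)$ with $d_n>0$ bounded. Then*

$$\tilde p(x+\Delta_n)/p=R_n+O_P(d_n+\epsilon).$$

*If $\lambda_n\to0$, then $\tilde p(x+\Delta_n)=o_P(p)$.*

*Proof.* Put $\delta=Kd_n$. The event $|\Delta_n|\le\delta/x$ has probability close to one when $K$ is large. On this event,

$$|\tilde p(x+\Delta_n)-\tilde p(x)|\le\tilde p(x-\delta/x)-\tilde p(x+\delta/x).$$

The right side has mean $O(p(d_n+\epsilon))$ by Lemma 2.2(b), so Markov's inequality gives the first claim. On the same event, $\tilde p(x+\Delta_n)\le\tilde p(x-\delta/x)$. Since $p(x-\delta/x)=O(p)$, the second claim follows from Theorem 2.3 at the level $x-\delta/x$. □

**Remark 2.** For long blocks, $m$-dependence can be replaced by a coupling. Suppose that $\max_{k\le n}|k(\bar X_k-\theta)-B(k)|=O_P(a_n)$ with $a_n\ge1$; see [1] for such results. Then $\hat p(x)$ lies between the values $\tilde p(x\pm\Delta_n)$ computed from the increments of $B$, with $\Delta_n=O_P(a_n/\sqrt b+N^{-1/2})$. If $xa_n=o(\sqrt b)$ and $x^2=O(N)$, Lemma 2.4 gives

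$$\hat p(x)/\bar\Phi(x)=R_n+O_P(xa_n/\sqrt b+x/\sqrt N),$$

where $R_n$ obeys the cluster law with parameter $\lambda_n^0$.

## 3. Moderate deviations of the subsampling estimator

We return to the fixed sequence $\{X_t\}$ and take $\theta=0$ in the proofs. Let $\tilde p_X$ be the unbiased estimator built from $\{X_t\}$. Then

$$\hat p(y)=\tilde p_X(y+\Delta),\qquad\Delta=\sqrt b\,\bar X_n=O_P(N^{-1/2}).$$

If $\hat p(x)>0$, then $\max_{k\le n}|X_1+\dots+X_k|>x\sqrt b/3$. Kolmogorov's inequality, applied to each residue class modulo $m+1$, therefore gives

$$P\{\hat p(x)>0\}\le CN/x^2.\tag{3.1}$$

When the moments exist, the $j$th cumulant of $X_1+\dots+X_k$ is $k\kappa_j+O(1)$. We call $\kappa_j$ the $j$th long-run cumulant. Cramér's condition means that $Ee^{a|X_0|}<\infty$ for some $a>0$.

**Theorem 3.1.** *Assume Cramér's condition, and let $x\to\infty$ with $x=o(\sqrt b)$. Put $\lambda_n=Nx^2p_b(x)$. Then*

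$$\frac{\hat p(x)}{p_b(x)}=R_n+O_P\Big(\frac x{\sqrt b}+\frac x{\sqrt N}\Big),\tag{3.2}$$

*where $R_n$ obeys the cluster law with parameter $\lambda_n$, and $x/\sqrt N=o(\lambda_n^{-1/2})$. If $\lambda_n\to0$, then $\hat p(x)/p_b(x)\to0$ in probability.*

*Moreover, let $j\ge3$ be such that $\kappa_i=0$ for $3\le i<j$. For $k=b$ and $k=n$, uniformly in $1\le y\le x$,*

$$p_k(y)=\bar\Phi(y)\exp\Big\{\frac{\kappa_jy^j}{j!\,k^{j/2-1}}+O\Big(\frac{y^{j+1}}{k^{(j-1)/2}}+\frac y{\sqrt k}\Big)\Big\}.\tag{3.3}$$

The expansion (3.3) is classical, cf. [8]. It converts (3.2) into a statement about $\hat p(x)/p_n(x)$.

*Proof.* Take $U=X$, so that $\epsilon=O(h)$. By passing to subsequences, we may assume that either $x^2=O(N)$ or $x^2/N\to\infty$. In the first case, apply Theorem 2.3 and Lemma 2.4 with $d_n=x/\sqrt N$. In the second, $\hat p(x)=0$ with probability tending to one by (3.1), and $R_n=O_P(1)$ is absorbed in the remainder. Also $\sqrt{\lambda_n}\,x/\sqrt N=x^2\sqrt{p_b(x)}\to0$.

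For (3.3), use block length $k$ and $h=y/\sqrt k$. Lemma 2.1 with a small fixed $a$ shows that $L$ is analytic and $O(k)$ on a fixed disc. Hence

$$L(z)=kz^2/2+k\kappa_jz^j/j!+O(k|z|^{j+1}+|z|^2),\qquad L'(h)-kh=O(kh^{j-1}+h).$$

Since $L''\asymp k$ on $(0,2h)$,

$$\log H=L(h)-kh^2+O\big((L'(h)-kh)^2/k\big)=-\frac{y^2}2+\frac{k\kappa_jh^j}{j!}+O(kh^{j+1}+h^2).$$

Now apply Lemma 2.2(a). □

We turn to polynomial moments. The case $r=3$ is the moment hypothesis of [4].

**Theorem 3.2.** *Assume $E|X_0|^r<\infty$ for some $r>2$. Let $x\to\infty$, and put $\rho_n=b^{1-r/2}x^{-r}$.*

(a) *If $x^2=O(\log b)$, there are variables $R_n$ obeying the cluster law with parameter $\lambda_n^0$ such that*

$$\hat p(x)-p_n(x)=\bar\Phi(x)\Big\{R_n-1+O_P\Big(\frac{x^3}{\sqrt b}+\frac x{\sqrt N}\Big)\Big\}+o_P(\rho_n).\tag{3.4}$$

*Here $x/\sqrt N=o((\lambda_n^0)^{-1/2})$. In particular, (1.3) holds when $\lambda_n^0\to\infty$.*

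(b) *If $x^2/\log b\to\infty$, then $\hat p(x)=o_P(\rho_n)$ and $p_n(x)=o(\rho_n)$.*

*Proof.* (a) Suppose $x^2\le a_0\log b$. Fix $\delta>0$ with $11m\delta\le\min\{1/4,(r-2)/(4a_0)\}$, and put $u=\delta x\sqrt b$. Let $\mu$ and $s^2$ be the mean and long-run variance of $X_t1\{|X_t|\le u\}$, and set

$$U_t=(X_t1\{|X_t|\le u\}-\mu)/s.$$

Let $\beta=E[X_0^2;|X_0|>u]=O(b^{1-r/2})$. Then $|\mu|\le\beta/u$. Also $s^2=1+O(\beta)$, because

$$|X_0X_k|1\{|X_0|\vee|X_k|>u\}\le X_0^21\{|X_0|>u\}+X_k^21\{|X_k|>u\}.$$

At every level in $[1,x+1]$, the quantity $\epsilon$ for $\{U_t\}$ satisfies

$$\epsilon\le Ch+ChE[|X_0|^3e^{10mh|X_0|};|X_0|\le u]\le Ch+Cx^rb^{1-r/2}e^{10m\delta x^2},$$

where $h=x/\sqrt b$. For the second inequality, use $|X_0|^3\le u^{3-r}|X_0|^r$ if $r\le3$. If $r>3$, split at $|X_0|=1/h$ and use $|X_0|^3\le h^{r-3}|X_0|^r$ above that point. Thus $x^2(\epsilon+\beta)=O(\eta_n)$, where

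$$\eta_n=x^3/\sqrt b+b^{1-r/2}e^{11m\delta x^2}.$$

The choice of $\delta$ gives

$$\eta_n\to0,\qquad\eta_n\bar\Phi(x)=x^3\bar\Phi(x)/\sqrt b+o(\rho_n).\tag{3.5}$$

Let $p$ and $\tilde p$ refer to $\{U_t\}$. By Lemma 2.2(a),

$$p(y)=\bar\Phi(y)(1+O(\eta_n))\qquad\text{uniformly on }[1,x+1].\tag{3.6}$$

Let $\mathcal B_n$ be the fraction of blocks containing an observation with $|X_t|>u$. Since $P\{|X_0|>u\}=o(u^{-r})$,

$$E\mathcal B_n=o(\rho_n),\qquad P\{\mathcal B_n>0\}=o(N\rho_n).\tag{3.7}$$

For all real $y$,

$$|\tilde p_X(y)-\tilde p(y')|\le\mathcal B_n,\qquad y'=(y-\sqrt b\,\mu)/s=y+O(\beta(1+|y|)).\tag{3.8}$$

Taking expectations gives $p_b(y)=\bar\Phi(y)(1+O(\eta_n))+o(\rho_n)$, uniformly on $[2,x]$. The same argument with $n$ in place of $b$ gives

$$p_n(y)=\bar\Phi(y)(1+O(\eta_n))+o(N^{1-r/2}\rho_n)\qquad\text{uniformly on }[2,x].\tag{3.9}$$

If $o(1)$ is written for $O(\eta_n)$, then (3.9) requires only $x^2=O(\log n)$.

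Put $R_n=\tilde p(x)/p(x)$. By Theorem 2.3 and (3.6), it obeys the cluster law with parameter $\lambda_n^0$. By (3.7) and (3.8),

$$\hat p(x)=\tilde p(x+\Delta_n)+o_P(\rho_n),\qquad x\Delta_n=O_P(x/\sqrt N+\eta_n).$$

If $x^2=O(N)$, then (3.4) follows from Lemma 2.4, (3.5), (3.6) and (3.9). If $x^2/N\to\infty$, use (3.1) in place of Lemma 2.4. Subsequences reduce the general case to these two. Finally, $\sqrt{\lambda_n^0}\,x/\sqrt N=x^2\bar\Phi(x)^{1/2}\to0$.

(b) For independent centered $Z_i$, $r\ge2$ and $t>0$, Nagaev [13, Corollary 1.8] gives

$$P\Big\{\sum Z_i\ge t\Big\}\le C_rt^{-r}\sum E|Z_i|^r+\exp\Big(-c_rt^2\Big/\sum EZ_i^2\Big).$$

Apply this in each residue class modulo $m+1$. Use exponent $r$ for the centered version of $X_t1\{|X_t|>K\}$, and exponent $r+1$ for the bounded remainder. Letting $k\to\infty$ and then $K\to\infty$, we obtain, uniformly in $y\ge1$,

$$p_k(y)\le o(k^{1-r/2}y^{-r})+Ce^{-cy^2}.\tag{3.10}$$

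So $p_n(x)$ and $p_b(x/2)$ are both $o(\rho_n)$. Since $\hat p(x)\le\tilde p_X(x/2)$ with probability tending to one, Markov's inequality completes the proof. □

**Remark 3.** A heavy-tail term cannot be avoided. Let the $X_t$ be independent and symmetric with variance one. Put $\pi_n=bP\{|X_0|>2x\sqrt b\}$, which is at most one for large $n$. Lévy's inequality gives

$$p_b(2x)\ge\tfrac14P\{\max_{t\le b}|X_t|>2x\sqrt b\}\ge\pi_n/8.$$

Also $\mathrm{Var}\,\tilde p_X(2x)\le2b\,p_b(2x)/q$. By Chebyshev's inequality,

$$N\pi_n\to\infty\quad\text{implies}\quad P\{\hat p(x)\ge\pi_n/16\}\to1.\tag{3.11}$$

Take the standardized Student law with four degrees of freedom, $b=\lfloor n^{1/4}\rfloor$ and $x=b^{1/6}$. Then $\pi_n\asymp b^{-5/3}$ and $N\pi_n\to\infty$, while (3.10) with $r=3$ gives $p_n(x)=o(b^{-5/2})$. The left side of (1.2) is thus at least of order $b^{-5/3}$. Its right side is $O_P(e^{-cb^{1/3}})$. Hence (1.2) needs more than third moments: the expansion of Heinrich used in its proof rests on an exponential moment.

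We can now determine how far into the tail subsampling is valid. Put

$$D_n=\sup_{0\le y\le x_n}\left|\frac{1-K_b(y,\underline X_n)}{1-K_n(y,P)}-1\right|.$$

**Theorem 3.3.** *Let $x=x_n\to\infty$.*

(a) *Assume Cramér's condition. Suppose that $\kappa_j\ne0$ for some $j\ge3$, and take the least such $j$. Then $D_n\to0$ in probability if and only if*

$$\frac nb\,x^2\bar\Phi(x)\to\infty\qquad\text{and}\qquad x=o(b^{1/2-1/j}).$$

(b) *Let $r>2$. Then $D_n\to0$ in probability for every stationary $m$-dependent sequence with long-run variance one and $E|X_0|^r<\infty$ if and only if*

$$\frac nb\,x^2\bar\Phi(x)\to\infty\qquad\text{and}\qquad b^{1-r/2}x^{-r}=O\Big(\bar\Phi(x)+\frac bn\Big).$$

*Proof. Sufficiency.* The interval $[0,2]$ is covered by (1.1) and the central limit theorem. Note that $\lambda_n^0\to\infty$ implies $x^2=O(\log N)$.

In case (a), take $U=X$. In case (b), we have $\rho_n=O(x^2\bar\Phi(x))$, which implies $x^2=O(\log b)$; take the truncated sequence $U$ from the proof of Theorem 3.2. In both cases $\epsilon\to0$ and $p(y)/\bar\Phi(y)\to1$ uniformly on $[1,x+1]$, by (3.3) or (3.6). Also $p_n(y)/\bar\Phi(y)\to1$ uniformly on $[2,x]$. In case (b) this follows from (3.9), since $N^{1-r/2}x^2\to0$.

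Fix $\delta\in(0,1)$. Define $y_i$ by $\bar\Phi(y_i)=(1+\delta)^i\bar\Phi(x)$ for $i=-1,0,1,\dots$, as long as $y_i\ge1$. The last $y_i$ is below $3/2$, and $y_{-1}-x\sim x^{-1}\log(1+\delta)$. Since $e^{y^2/2}\bar\Phi(y)$ decreases, $x^2/y_i^2\le1+2i\delta$ for $i\ge0$. By (2.4),

$$\sum_i\mathrm{Var}\,\frac{\tilde p(y_i)}{p(y_i)}\le\frac C{\lambda_n^0}\Big(2+\sum_{i\ge0}\frac{1+2i\delta}{(1+\delta)^i}\Big)\to0.$$

Chebyshev's inequality and monotonicity show that, with probability tending to one, $|\tilde p(y)/\bar\Phi(y)-1|\le C\delta$ on $[3/2,y_{-1}]$.

The shift $\Delta$, and in case (b) the further shift in (3.8), are $o_P(1/x)$ uniformly on $[2,x]$. They therefore change $\bar\Phi(y)$ by a factor $1+o_P(1)$, and keep the level in $[3/2,y_{-1}]$ with probability tending to one. In case (b), (3.7) also gives

$$P\{\mathcal B_n>\delta\bar\Phi(x)\}=o\big(\rho_n\min\{1/\bar\Phi(x),N\}\big)=o(1).$$

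Since $\delta$ is arbitrary, $D_n\to0$ in probability.

*Necessity in* (a). Let $y=\min\{x,b^{1/2-1/j}\}$. Any subsequence has a further subsequence along which $y/b^{1/2-1/j}\to c\in[0,1]$ and $Ny^2p_b(y)\to\lambda\in[0,\infty]$. If $D_n\to0$, then (3.3) gives

$$\hat p(y)/p_b(y)\to\exp(-\kappa_jc^j/j!)\qquad\text{in probability}.$$

By Theorem 3.1, this ratio can converge to a positive constant only if $\lambda=\infty$, and the constant is then one. So $c=0$. It follows that $x=y=o(b^{1/2-1/j})$ eventually, and that $\lambda_n^0\sim Nx^2p_b(x)\to\infty$.

*Necessity in* (b). Part (a), applied to independent centered exponential variables, shows that $\lambda_n^0\to\infty$. In particular $x^2=O(\log n)$.

Suppose that $\rho_n/(\bar\Phi(x)+1/N)\to\infty$ along a subsequence. Choose $\omega_n\to\infty$ so slowly that

$$\bar\Phi(x)+1/N+N^{1-r/2}\rho_n=o(\rho_n/\omega_n).$$

Thin the subsequence so that $\sum1/\omega_n<1/9$ and $x\sqrt b\ge1$ along it. For each of its indices, divide the mass $(x\sqrt b)^{-r}/\omega_n$ equally between the points $\pm3x\sqrt b$. Put the remaining mass on two symmetric points chosen to make the variance one. This law has a finite $r$th moment.

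For independent observations from this law, $\pi_n\ge\rho_n/\omega_n$ and $N\pi_n\to\infty$. By (3.9), $p_n(x)=o(\rho_n/\omega_n)$. So (3.11) gives $\hat p(x)/p_n(x)\to\infty$ in probability along the subsequence. □

The first corollary identifies the smallest tail probabilities that any block size can reach.

**Corollary 3.4.** *Let $\alpha_n=\bar\Phi(x_n)\to0$.*

(a) *Under Cramér's condition with $\kappa_3\ne0$, some sequence of block sizes gives $D_n=o_P(1)$ if and only if $n\alpha_n/\log^2n\to\infty$.*

(b) *Let $r>2$. Some sequence of block sizes gives $D_n=o_P(1)$ throughout the class in Theorem 3.3(b) if and only if $n^{1-2/r}\alpha_n\log^2n\to\infty$. In that case $b=\lceil n^{2/r}/x^2\rceil$ works.*

*Proof.* In (a) we need $x^6=o(b)$ and $b=o(nx^2\alpha_n)$. Such a $b$ exists exactly when $n\alpha_n/x^4\to\infty$.

In (b), the two conditions of Theorem 3.3 imply $b=o(nx^2\alpha_n)$ and $\rho_n=o(x^2\alpha_n)$. Eliminating $b$ gives $n^{1-2/r}\alpha_nx^4\to\infty$. Conversely, under this condition the stated $b$ satisfies $\rho_n\le b/n$ and $\lambda_n^0\to\infty$.

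It remains to replace $x^4$ by $\log^2n$. We have $x^2\sim2\log(1/\alpha_n)$, so the two are comparable when $1/n\le\alpha_n\le n^{-c}$, for a small fixed $c>0$. Both versions of each condition hold above this range and fail below it. □

The second corollary gives the best block size within the range of consistency.

**Corollary 3.5.** *Assume Cramér's condition and $\kappa_3\ne0$. Let $\alpha_n=\bar\Phi(x_n)\to0$. If $x^6=o(b)$ and $b=o(nx^2\alpha_n)$, then*

$$\frac{\hat p(x)}{p_n(x)}-1=\frac{\kappa_3x^3}{6\sqrt b}(1+o_P(1))+\frac2x\sqrt{\frac b{n\alpha_n}}\,\xi_n,\qquad\xi_n\Rightarrow\mathcal N(0,1).$$

*The smallest order of this error is $x(n\alpha_n)^{-1/4}$. It is attained by $b\sim|\kappa_3|x^4\sqrt{n\alpha_n}/12$, for which*

$$\frac{(n\alpha_n)^{1/4}}x\Big(\frac{\hat p(x)}{p_n(x)}-1\Big)\Rightarrow\sqrt{|\kappa_3|/3}\;\mathcal N(\mathrm{sign}\,\kappa_3,1).$$

*Proof.* The expansion follows from (3.2) and (3.3) with $j=3$. The product of the sizes of its two terms does not depend on $b$, and the stated choice makes them equal. □

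As an example, assume only $E|X_0|^3<\infty$, and take $b=\lfloor n^\zeta\rfloor$ with $2/3\le\zeta<1$. At the level $x=\sqrt{2\log N}$ we have $N\bar\Phi(x)\to0$, so the middle term of (1.2) is larger than the probability being estimated. Nevertheless $\lambda_n^0\sim(\pi^{-1}\log N)^{1/2}$ and $\rho_n=O(N^{-1}x^{-3})$, and Theorem 3.2 gives

$$\Big(\frac{\log N}\pi\Big)^{1/4}\Big(\frac{\hat p(x)}{p_n(x)}-1\Big)\Rightarrow\mathcal N(0,4).$$

Consistency ends at $x^2=2\log N+\log\log N-2t$ with $t$ fixed. There $\hat p(x)/p_n(x)\Rightarrow\Pi_\lambda/\lambda$, with $\lambda=e^t/\sqrt\pi$.
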